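# A Short Proof of Perfect Rationality for Learning with Punishment in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm for a repeated game is *perfectly rational* if neither agent gains by abandoning it while the other keeps it. Bajaj, Das, Vorobeychik and Gupta add a punishment phase to fictitious play and to regret matching. Their main result states that both algorithms become perfectly rational under a minimax condition and keep their convergence properties. We prove the result for their fictitious play algorithm from a single one-round inequality. The proof weakens their condition to a necessary and sufficient one and gives the exact rationality ratio. We also show, with a $2\times2$ game, that the rationality claim for their regret matching algorithm is false. Finally, we replace that algorithm's statistical test by a jointly controlled lottery. The same inequality then gives perfect rationality in every game, with no minimax condition and no failure probability.

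## 1. Introduction

Fictitious play (Brown, 1951) and regret matching (Hart & Mas-Colell, 2000) are standard models of how agents learn through repeated interaction. Their convergence guarantees assume that everyone follows the rule, which a self-interested agent need not do. Brafman & Tennenholtz (2004) therefore required the learning algorithms themselves to be in equilibrium.

Bajaj et al. (2024) pursued this requirement while trying to preserve the behavior of the two classical rules. Their algorithms, R-GFP and R-RM, explore the unknown game, run the classical rule, and punish an opponent who is caught deviating. Their main result is a pair of theorems, numbered 4.4 and 4.5. Each asserts perfect rationality when the self-play payoff is at least the pure minimax value, together with convergence in self-play.

Both theorems depend on punishing successfully with an incompletely known payoff matrix. The original argument distinguishes when the deviation occurs, whether a full row has been seen, and whether the whole matrix is ever seen. It then passes to the last time an entry is revealed, identifies a limiting payoff, and compares pure minimax values entry by entry.

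We replace all of these steps by one observation. In every punishment round, for a constant $C$ depending only on the game,

$$\text{deviator's expected payoff}\ \le\ \text{minimax value}+C\cdot\Pr(\text{a new entry is revealed}).$$

Each entry is revealed at most once, so the error terms have a bounded sum. Appendices B and C contain the entire resulting proof for R-GFP and do not depend on the other appendices.

The table shows what we establish for each original claim.

| Claim in Bajaj et al. (2024) | Result here |
|---|---|
| Theorem 4.4, both parts | Proved for the same algorithm under a weaker hypothesis (Theorem 4.2) |
| Theorem 4.5, rationality | False for R-RM (Theorem 3.1) |
| Theorem 4.5, convergence | Proved for R-RM with parameter $c_1\ge1$, in the sense of Proposition 4.3 |
| Theorem 4.5, both parts | Proved for a modified algorithm in every game (Theorem 4.4) |

These statements concern the February 2024 version. The authors later announced a more general framework (Bajaj et al., 2025), which we do not assess.

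Several ideas that we use come from earlier work. Enforcing a path by a minimax threat is the argument of the folk theorem (Aumann & Shapley, 1994). The principle that an optimistic player either secures the value or learns something underlies R-max and efficient learning equilibrium (Brafman & Tennenholtz, 2002; 2004). The closest calculation to ours is the analysis of upper confidence bounds in matrix games by O'Donoghue et al. (2021). Our inequality is a noiseless form of it that also absorbs the punisher's rounds of uniform play. The modified algorithm uses the jointly controlled lotteries of Aumann, Maschler and Stearns (Aumann & Maschler, 1995) and interval sampling (Han & Hoshi, 1997). For approximate equilibria supported by statistical tests in discounted games, see Capitaine et al. (2026).

Section 2 gives the model and recalls the algorithms. Section 3 states the counterexample, Section 4 the positive results, and Section 5 two examples. Section 6 concludes, and the proofs follow in the appendices.

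## 2. Model and Definitions

Agent 1 chooses a row $a\in\{1,\dots,m\}$ and agent 2 simultaneously chooses a column $b\in\{1,\dots,n\}$. Agent $i$ receives $R^i(a,b)>0$. The game is repeated forever. The agents initially know the action sets but not the matrices, and after each round they observe both actions and both payoffs.

An *algorithm* chooses actions from past observations and may randomize privately. A deviating algorithm is arbitrary and may even know the game. Write $(a_t,b_t)$ for the pair played in round $t$, and put

$$r_t=R^1(a_t,b_t),\qquad \bar r_T=\frac1T\sum_{t=1}^T r_t,\qquad U_1(\mathcal A_1,\mathcal A_2)=\liminf_{T\to\infty}\mathbb E[\bar r_T].$$

Let $M$ be the largest entry of $R^1$. No algorithm needs to know $M$. Definitions and positive results are written for a deviation by agent 1, and those for agent 2 follow by exchanging roles.

**Definition 2.1 (Rationality Ratio).** The rationality ratio of $\mathcal A$ against $\mathcal A'$ is $U_1(\mathcal A',\mathcal A)/U_1(\mathcal A,\mathcal A)$. In a given game, $\mathcal A$ is *perfectly rational* for agent 1 if this ratio is at most $1$ for every $\mathcal A'$.

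**Definition 2.2 (Minimax Value).** For an $m\times n$ matrix $Q$, let $v(Q)=\min_z\max_a(Qz)_a$, where $z$ ranges over probability distributions on the columns. A minimizer is a *minimax strategy* on $Q$. Put $v_1=v(R^1)$ and $\bar V_1^p=\min_b\max_aR^1(a,b)$.

The function $v$ is nondecreasing in each entry, and $v_1\le\bar V_1^p$. The hypothesis of Bajaj et al. is

$$\bar V_1^p\le U_1(\mathcal A,\mathcal A).\tag{1}$$

We next recall the two classical rules. In *generalized fictitious play* (GFP), each agent best responds to the empirical distribution of a selected subset of the opponent's past actions. Selecting all of them gives ordinary fictitious play. The selection rule, initial actions and tie-breaking are deterministic and known to both agents. The deviation test of Bajaj et al., which compares the opponent's action with its computed best response, presupposes this.

In *regret matching*, agent 1 maintains the regrets

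$$\Delta_T(a)=\sum_{t=1}^T\big(R^1(a,b_t)-r_t\big).$$

Its next mixed action is proportional to the positive part $\Delta_T^+$, or uniform if $\Delta_T^+=0$. Agent 2 does the same with $R^2$.

The algorithms of Bajaj et al. have three components.

**Exploration.** In the first $mn$ rounds, the agents visit all entries row by row. (The original description implements this schedule through auxiliary matrices.) An opponent who leaves the schedule is punished.

**Exploitation.** With both matrices known, each agent runs the classical rule and monitors the other. In R-GFP, it punishes as soon as the opponent plays anything other than its GFP action. The test in R-RM is described in Section 3.

**Punishment.** This phase lasts forever. Let $Q_t$ equal $R^1$ on the entries visited before round $t$, and $0$ elsewhere. If no row has been completely visited, agent 2 plays uniformly. Otherwise it plays a minimax strategy on $Q_t$.

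## 3. Irrationality of Regret Matching with Frequency Tests

R-RM divides exploitation into epochs $k=mn+1,mn+2,\dots$ of lengths

$$N_k=\big\lceil c_1k^2\log(c_2k/\delta)\big\rceil,\qquad c_1>0,\quad c_2>1,\quad 0<\delta<1.$$

Each agent computes its regret matching distribution at the start of an epoch and samples independently from it throughout the epoch. An agent *fails the test* if the empirical distribution function of its actions in epoch $k$ differs from the prescribed one by more than $1/k$ in the supremum norm. Its opponent then punishes it. (The sentence after equation (13) of Bajaj et al. interchanges passing and failing. We follow their subsequent discussion and their proof.)

The tolerance $1/k$ tends to zero, but a bias of that size can permanently determine the opponent's behavior.

**Theorem 3.1.** *Let $\mathcal A$ be R-RM with $c_1\log(5c_2/\delta)\ge2$, and let*

$$R^1=\begin{pmatrix}3&1\\3&1\end{pmatrix},\qquad R^2=\begin{pmatrix}2&1\\5&6\end{pmatrix}.$$

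*Then (1) holds, yet some $\mathcal A'$ passes every test and achieves a rationality ratio of at least $13/10$. If also $c_1\ge1$ and $\delta\le1/2$, the analogue of (1) holds for agent 2 as well.*

The theorem covers the parameters $(c_1,c_2,\delta)=(9/8,8,0.01)$ used in the original experiments. It also covers any fixed $c_1,c_2$ and all sufficiently small $\delta$. The gain therefore cannot be attributed to an exceptional event of probability $\delta$.

## 4. Rational Learning Algorithms

Both rationality theorems below rest on the following lemma. It makes no assumption about what is known when punishment starts.

**Lemma 4.1.** *Let $\tau$ be a possibly infinite stopping time of the play, and suppose agent 2 punishes in every round $t>\tau$. For every algorithm of agent 1,*

$$\limsup_{T\to\infty}\ \mathbb E\big[(\bar r_T-v_1)\mathbf 1_{\{\tau<\infty\}}\big]\le0.$$

### 4.1 Rational Generalized Fictitious Play

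As in the original proof, we compare R-GFP with the GFP run that starts from the same record of past actions. This record is empty if the selection rule discards the exploration rounds.

**Theorem 4.2.** *Let $\mathcal A$ be R-GFP. In every game, the following hold.*

1. *We have*
$$\sup_{\mathcal A'}U_1(\mathcal A',\mathcal A)=\max\{U_1(\mathcal A,\mathcal A),\,v_1\}.$$
*Hence $\mathcal A$ is perfectly rational for agent 1 if and only if $v_1\le U_1(\mathcal A,\mathcal A)$. In particular, (1) suffices.*
2. *If the strategies or empirical frequencies of GFP converge to an equilibrium, those of R-GFP in self-play converge to the same equilibrium.*

### 4.2 Rational Regret Matching

Theorem 3.1 does not affect the self-play guarantee of R-RM. Call a distribution on action pairs a *coarse correlated equilibrium* if neither agent gains in expectation by replacing its action with a fixed one. This is the notion of equilibrium that regret matching attains in general games.

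**Proposition 4.3.** *Suppose both agents follow R-RM with $c_1\ge1$. With probability at least $1-\delta^2$, no test ever fails, exploitation coincides with regret matching updated once per epoch, and the empirical distribution of play approaches the set of coarse correlated equilibria.*

To obtain rationality as well, we must stop an agent from choosing its own random draws. *Lottery Regret Matching* (L-RM) has the agents make each draw together, using only their actions in the game.

> **Algorithm 1: L-RM, for $m,n\ge2$.** Explore as in Section 2. Then, for $k=1,2,\dots$, perform the following step.
>
> 1. Compute the mixed actions $p_k,q_k$ that regret matching prescribes after the action pairs $x_1,\dots,x_{k-1}$. Cut $[0,1)$ into half-open intervals labeled by the pairs $(a,b)$, in lexicographic order, with lengths $p_k(a)q_k(b)$.
> 2. Play *coin rounds*, choosing action 1 or 2 with equal probability. The parity of the sum of the two actions played is the next binary digit of a number in $[0,1)$. Stop when the dyadic interval specified by these digits lies inside one labeled interval, and let $x_k$ be its label.
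> 3. Play $x_k$ for $L_k=\lceil\log^2(k+1)\rceil$ rounds.
>
> Punish an opponent who departs from its prescribed action during exploration or item 3. Accept every action in coin rounds.

If some agent has only one action, L-RM is exploration followed by ordinary regret matching, with one round per step and no monitoring.

**Theorem 4.4.** *In every game, the following hold.*

1. *L-RM is perfectly rational for both agents.*
2. *In self-play, nobody is punished, and $(p_k,q_k,x_k)_{k\ge1}$ has exactly the law of ordinary regret matching. Let $K(T)$ be the number of steps completed by round $T$. Almost surely, the empirical distribution of the first $T$ rounds differs from that of $x_1,\dots,x_{K(T)}$ by $o(1)$.*

Thus convergence of the empirical frequencies of regret matching, to an equilibrium or to a set of equilibria, passes to L-RM with no loss of probability. Convergence of its mixed actions passes to the mixed actions $p_k,q_k$ that the lotteries implement.

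## 5. Numerical Examples

Two exact calculations illustrate Theorem 4.2. In both, GFP responds only to the opponent's latest action, starting from the last exploration pair $(2,2)$. Let

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B'=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

For either matrix and either agent, the minimax value is $3/2$ and the pure minimax value is $2$.

If $(R^1,R^2)=(B,B')$, play cycles through $(2,1),(1,1),(1,2),(2,2)$, and each agent earns $3/2$. Condition (1) fails, but R-GFP is perfectly rational.

If $R^1=R^2=B'$, play alternates between $(1,1)$ and $(2,2)$, a miscoordination of the kind noted by Fudenberg & Kreps (1993). Each agent earns $1$, so the largest rationality ratio is exactly $3/2$.

## 6. Conclusion

The rationality of R-GFP follows from charging the deviator's excess payoff to newly revealed entries. The same bound applies to regret matching once its draws are jointly controlled, whereas the frequency tests of R-RM leave room for profitable manipulation. The lotteries slow regret matching by a factor of order $\log^2T$, which we have not tried to optimize. All results concern Nash incentives under long-run average payoffs. We make no claim about discounting or subgame perfection.

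## 7. Impact Statement

This work is theoretical. It shows that passing a statistical audit does not by itself rule out profitable manipulation of another agent's learning.

## Appendix A. Proof of Theorem 3.1

Agent 1's regrets are identically zero, so it is always prescribed the uniform distribution. Agent 2's regret for column $b$ is $C_b-W$, where $C_b$ counts the plays of row $b$ and $W$ counts the rounds with $a_t=b_t$. Exploration contributes $2$ to each of these counts. The regrets therefore start at zero whether or not exploration is included.

**Self-play.** First remove the tests. The process is then symmetric under exchanging the labels 1 and 2 for both agents. Column 1 has probability $1/2$ in every exploitation round, so agent 1's expected payoff in each such round is $2$.

Now restore the tests, using the same draws until one fails. If agent 1 fails, agent 2 plays column 2 forever. If only agent 2 fails, agent 1 plays row 1 forever, since this is its unique minimax strategy on $R^2$. Agent 1 then fails the next test. So after any failure, agent 1 eventually receives its smallest payoff in every round. Fatou's lemma gives

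$$\bar V_1^p=1\le U_1(\mathcal A,\mathcal A)\le2.$$

If $c_1\ge1$ and $\delta\le1/2$, Proposition 4.3 bounds the probability of any failure by $1/4$. Row 2 then has probability at least $1/4$ in each exploitation round. Hence $U_2(\mathcal A,\mathcal A)\ge1+4\cdot\frac14=2=\bar V_2^p$.

**The deviation.** Let $\mathcal A'$ follow the exploration schedule. In epoch $k\ge5$, it plays row 1 for the first $\lfloor N_k(1/2+1/k)\rfloor$ rounds and row 2 for the rest. Write this number as $N_k/2+d_k$. Since $N_k\ge2k^2$,

$$0<N_k/k-1<d_k\le N_k/k,$$

so $\mathcal A'$ passes every test.

In epoch 5, agent 2 plays uniformly, so the number $W'$ of matches in that epoch is binomial with parameters $N_5$ and $1/2$. As $N_5\ge50$, we have $d_5\ge N_5/6$. By Chebyshev's inequality,

$$\Pr\big(|W'-N_5/2|\ge d_5\big)\le9/N_5<1/5.$$

Outside this event, the epoch ends with positive regret for column 1 and negative regret for column 2.

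Whenever an epoch $k$ starts with these signs, agent 2 plays column 1 throughout it. The first regret is unchanged and the second decreases by $2d_k$, so the signs persist forever. Therefore $U_1(\mathcal A',\mathcal A)\ge\frac45\cdot3+\frac15\cdot1=\frac{13}5$, and the ratio is at least $13/10$. ∎

## Appendix B. Proof of Lemma 4.1

Let $D_t$ indicate that the entry $(a_t,b_t)$ is visited for the first time, so that $\sum_tD_t\le mn$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $a_t$. We claim that on $\{\tau<t\}$,

$$\mathbb E_t[r_t]\le v_1+nM\,\mathbb E_t[D_t].\tag{2}$$

If no row is complete, agent 2 plays uniformly and row $a_t$ has an unvisited entry. Then $\mathbb E_t[D_t]\ge1/n$, and the right side of (2) is at least $M$. Otherwise agent 2 plays a minimax strategy on $Q_t\le R^1$, so $\mathbb E_t[Q_t(a_t,b_t)]\le v(Q_t)\le v_1$. Since $r_t\le Q_t(a_t,b_t)+MD_t$, (2) holds again.

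Sum (2) over the rounds after $\tau$, and bound each earlier payoff by $M$. This gives

$$\mathbb E\big[(\bar r_T-v_1)\mathbf 1_{\{\tau<\infty\}}\big]\le\frac{mn^2M}{T}+M\,\mathbb E\big[\min\{\tau/T,1\}\mathbf 1_{\{\tau<\infty\}}\big].$$

The right side tends to zero by bounded convergence. ∎

## Appendix C. Proof of Theorem 4.2

In self-play every check is passed, so play follows a deterministic path: $mn$ exploration rounds and then the GFP run. A finite prefix does not affect limits of strategies or frequencies. This proves part 2.

Let $u_T$ be agent 1's average payoff over the first $T$ rounds of this path. Given $\mathcal A'$, let $\tau$ be the first round in which agent 1 leaves the path, and put $\rho=\Pr(\tau=\infty)$. On $\{\tau=\infty\}$ we have $\bar r_T=u_T$, and otherwise agent 2 punishes after round $\tau$. By Lemma 4.1,

$$\mathbb E[\bar r_T]\le\rho\,u_T+(1-\rho)v_1+o(1).$$

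Taking lower limits yields

$$U_1(\mathcal A',\mathcal A)\le\rho\,U_1(\mathcal A,\mathcal A)+(1-\rho)v_1\le\max\{U_1(\mathcal A,\mathcal A),v_1\}.$$

This already gives perfect rationality under (1).

For the reverse inequality, agent 1 obtains $U_1(\mathcal A,\mathcal A)$ by following $\mathcal A$. By the minimax theorem (von Neumann, 1928), it also has a mixed action whose expected payoff is at least $v_1$ against every column, and it can play that action in every round. ∎

## Appendix D. Proof of Proposition 4.3

We use the classical no-regret argument (Blackwell, 1956; Hart & Mas-Colell, 2000) in a form that allows updates in blocks. Ordinary regret matching is the case $N_k=1$.

**Lemma D.1.** *Suppose agent 1 runs regret matching from a fixed initial regret vector and updates its mixed action only between blocks. Suppose the block lengths $N_1\le N_2\le\cdots$ are deterministic and satisfy $N_k=O(T_k/k)$, where $T_k=N_1+\dots+N_k$. Then, almost surely, $\Delta_T^+/T\to0$ and $\liminf_T\bar r_T\ge v_1$.*

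*Proof.* Let $\Delta$ be the regret vector at the start of block $k$, let $p$ be the mixed action used in the block, and let $d$ be the regret increment over the block. Given the past and the opponent's current action $b$, the increment in one round has mean $(R^1(a,b)-R^1(p,b))_a$, which is orthogonal to $p$. Since $\Delta^+$ is a possibly zero multiple of $p$, we get $\mathbb E\langle\Delta^+,d\rangle=0$.

In the Euclidean norm, $\|(\Delta+d)^+\|\le\|\Delta^++d\|$ and $\|d\|^2\le mM^2N_k^2$. By induction,

$$\mathbb E\|\Delta_{T_k}^+\|^2\le O(1)+mM^2N_kT_k=O(T_k^2/k).$$

Thus $\mathbb E\|\Delta_{T_k}^+/T_k\|^2$ is summable along $k=s^2$, which gives almost sure convergence to zero along that subsequence. Each regret changes by at most $M$ per round, and $T_{(s+1)^2}-T_{s^2}=O(T_{(s+1)^2}/s)$. The convergence therefore extends to all $T$.

Finally, if $z_T$ is the empirical distribution of agent 2's actions, then $\bar r_T\ge\max_a(R^1z_T)_a-o(1)\ge v_1-o(1)$. ∎

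We also use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). If $F_N$ is the empirical distribution function of $N$ independent samples from a distribution function $F$, then $\Pr(\|F_N-F\|_\infty>\epsilon)\le2e^{-2N\epsilon^2}$ for all $\epsilon>0$.

*Proof of Proposition 4.3.* Consider the process that ignores the test results. It agrees with R-RM until the first failure. Given the past, an agent fails in epoch $k$ with probability at most $2e^{-2N_k/k^2}\le2\delta^2/k^2$.

Only agents with at least two actions can fail, and their number $g$ satisfies $2g\le mn$. So the probability of any failure is at most

$$2g\delta^2\sum_{k>mn}k^{-2}\le\delta^2.$$

The epoch lengths satisfy the hypothesis of Lemma D.1, so in this process both agents' positive regrets are almost surely $o(T)$. This means that every limit point of the empirical distribution is a coarse correlated equilibrium. ∎

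## Appendix E. Proof of Theorem 4.4

Suppose first that some agent has one action, say $n=1$. Part 2 is immediate. Agent 2 cannot deviate, and by Lemma D.1 agent 1 already earns $v_1=M$. Now assume $m,n\ge2$.

**Part 2.** In self-play every check is passed, and the digits are independent fair bits. A lottery is unfinished after $\ell$ digits only if its dyadic interval has a cut point in its interior. Given the past, this has probability at most $mn2^{-\ell}$. Each lottery therefore ends almost surely and returns the label of the interval containing a uniform random point. Hence $x_k$ has conditional law $p_k\otimes q_k$, as in ordinary regret matching.

Taking $\ell=\lceil2\log_2k\rceil$, the Borel–Cantelli lemma shows that almost surely the $k$th lottery lasts $O(\log k)$ rounds. Write $K=K(T)$. The first $T$ rounds consist of $L_k$ copies of each $x_k$ with $k\le K$, together with $O(K\log K)$ other rounds. The other rounds are exploration, coin rounds and the unfinished step.

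The sequence $L_k$ is nondecreasing, and $\sum_{k\le K}L_k\sim KL_K\sim K\log^2K$. So $o(KL_K)$ insertions and deletions turn the list of played pairs into a list with exactly $L_K$ copies of each $x_k$. This proves part 2. It also shows that coin rounds almost surely have density zero.

**Part 1.** Fix a deviation $\mathcal A'$. Let $\xi_1,\xi_2,\dots$ be independent fair bits, independent of all other randomness. In a coin round $t$, generate agent 2's action as the unique $b_t\in\{1,2\}$ with

$$a_t+b_t\equiv\xi_t\pmod2.$$

Given the past and $a_t$, this action is uniform, so the play has the correct law. The resulting digit is $\xi_t$ whatever agent 1 does.

Generate self-play in the same way from the same bits, and let $u_T$ be agent 1's average payoff there. By part 2 and Lemma D.1, $\liminf_Tu_T\ge v_1$ almost surely.

Let $\tau$ be the first round in which $\mathcal A'$ fails a check. On $\{\tau=\infty\}$, the two plays have the same coin rounds and agree in all other rounds, so $\bar r_T-u_T\to0$ almost surely on this event. Now write

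$$\mathbb E[\bar r_T-u_T]=\mathbb E\big[(\bar r_T-u_T)\mathbf 1_{\{\tau=\infty\}}\big]+\mathbb E\big[(\bar r_T-v_1)\mathbf 1_{\{\tau<\infty\}}\big]+\mathbb E\big[(v_1-u_T)\mathbf 1_{\{\tau<\infty\}}\big].$$

Each term has upper limit at most zero: the first by bounded convergence, the second by Lemma 4.1, and the third by Fatou's lemma. Therefore $\liminf_T\mathbb E[\bar r_T]\le\liminf_T\mathbb E[u_T]$, which is perfect rationality for agent 1. Exchanging roles gives it for agent 2. ∎
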